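# A PRIMAL-DUAL INTERIOR-POINT ALGORITHM WITH AN ITERATION BOUND GOVERNED BY THE RANK OF THE TABLEAU

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic primal-dual interior-point algorithm for linear optimization problems with $n$ variables and $m$ equality constraints. From the usual well-centred, strictly feasible starting point it reaches duality gap $\epsilon$ in $\mathcal O(\sqrt k\log(n/\epsilon))$ iterations, with either large or small updates. Here $k$ is twice the rank of the nonbasic columns for any one basis. Thus $k\le 2\min\{m,n-m\}$, and $k$ can stay bounded while both $m$ and $n-m$ grow. After a preliminary factorization, each iteration takes one Newton step and costs $\mathcal O(nk^2)$ operations in exact arithmetic. The same results hold for monotone linear complementarity problems of rank $k$. A variant whose direction is given in closed form by a kernel function has the bound $\mathcal O(\sqrt k\log n\log(n/\epsilon))$.

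*Mathematics subject classification*: primary 90C05; secondary 90C33, 90C51.

*Keywords and phrases*: primal-dual interior-point method, large-update method, kernel function, leverage score, low rank, complexity.

## 1. Introduction

We study the iteration complexity of primal-dual interior-point methods (IPMs) for the linear optimization (LO) problem

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m<n$, together with its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1.2}$$

Building on the kernel-function methods of Peng *et al.* [11] and Bai *et al.* [2], Cho *et al.* [4, Theorem 4.13 and Remark 4.14] proved the iteration bounds $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ for large updates and $\mathcal O(\sqrt n\log(n/\epsilon))$ for small updates. The second bound is classical for monotone linear complementarity problems (LCPs) as well [6], and Ai and Zhang [1] attained it with large updates. For a class of LCPs with low-rank structure, Gordon [5] reduced the cost of an iteration but kept the factor $\sqrt n$.

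A separate line of work replaces $\sqrt n$ by a smaller factor when $m\ll n$. Vaidya and Atkinson [13] obtained $(mn)^{1/4}$. The universal barrier of Nesterov and Nemirovskii [9] gives $\sqrt m$, but it requires volume computations. Lee and Sidford [7] gave a randomized method with the factor $\sqrt m\log^{13}n$, counted in linear systems, and a computable barrier with parameter $\mathcal O(m\log^5n)$. A primal-dual version appears in [3]. Recently Song and Zhang [12] lowered the barrier parameter to $\mathcal O(m\log^2 n)$, which gives the factor $\sqrt m\log n$. By duality, $m$ can be replaced by $\min\{m,n-m\}$ in these results.

Choose any basis, write $A=(A_B\ A_N)$ with $A_B$ nonsingular, and put

$$k:=2\operatorname{rank}(A_N)\le2\min\{m,n-m\}.\tag{1.3}$$

Under the starting assumptions of [4] we prove the bound $\mathcal O(\sqrt k\log(n/\epsilon))$ for both large and small updates. This improves the bounds above in two ways.

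First, the factor $\sqrt k$ carries no logarithm. We therefore reach the order of the universal barrier with deterministic iterations whose cost has at most the order of an ordinary dense Newton step.

Second, $k$ can be much smaller than $\min\{m,n-m\}$. For $\min\{c^Tz:\tilde Az\le b,\ z\ge0\}$ the slack basis gives $k=2\operatorname{rank}(\tilde A)$, whatever the numbers of rows and columns. The standard bound for a self-concordant barrier cannot give this, because a barrier for a polyhedron with a nondegenerate vertex has parameter at least its dimension [9, Proposition 2.3.6].

When $k=\Theta(n)$ our bound matches that of [1] and does not improve it. Our claims concern iteration counts. The methods of [3, 7] have cheaper iterations, and we claim no improvement in total running time.

Several ideas come from earlier work. From Lee and Sidford [7], and in primal-dual form from [3], we take the requirement that the products $x_is_i/\mu$ dominate the leverage scores and have a small sum. The use of inscribed ellipsoids, powers of order $\log n$ and normalized gradient steps on a potential also comes from [7]. Our auxiliary iteration combines the most-violated-constraint rule of [8] with averaged forward-backward splitting [10]. The new element is a proximity function that measures the Frobenius distance to the set of inscribed ellipsoids. It needs no smoothing, and it can be kept small using only the monotonicity of the problem.

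Section 2 gives the complementarity formulation and the generic algorithm. Section 3 introduces the proximity functions and search directions. Section 4 proves the iteration bounds.

We use the following notation. The all-one vector is $e$. Products, quotients, powers and absolute values of vectors are componentwise, and $X=\operatorname{diag}(x)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. A square matrix $M$ is *monotone* if $z^TMz\ge0$ for all $z$. Operations are counted in exact real arithmetic, including square roots and real powers. Constants in $\mathcal O(\cdot)$ do not depend on the problem.

## 2. Preliminaries

We assume that (1.1) and (1.2) have a known strictly feasible point. Let $\bar A:=A_B^{-1}A_N$ be the tableau. After eliminating $y=A_B^{-T}(c_B-s_B)$, the equality constraints become

$$\begin{pmatrix}s_N\\x_B\end{pmatrix}=\begin{pmatrix}0&\bar A^T\\-\bar A&0\end{pmatrix}\begin{pmatrix}x_N\\s_B\end{pmatrix}+\begin{pmatrix}c_N-\bar A^Tc_B\\A_B^{-1}b\end{pmatrix}.\tag{2.1}$$

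This matrix is skew-symmetric and has rank $k$. Renaming $(x_N,s_B)$ as $x$ and $(s_N,x_B)$ as $s$ preserves positivity and all the products $x_is_i$. It therefore suffices to treat the LCP

$$s=Mx+h,\quad x\ge0,\quad s\ge0,\quad xs=0,\tag{2.2}$$

where $M$ is any monotone $n\times n$ matrix of rank $k$. The case $M=0$ is trivial, so we assume $k\ge1$. A pair $(x,s)$ is *strictly feasible* if $s=Mx+h$ and $x,s>0$.

If $Mz=0$, then $z^T(M+M^T)z=0$, so $(M+M^T)z=0$ and $M^Tz=0$. Hence $\ker M=\ker M^T$. Let the rows of $D\in\mathbf R^{k\times n}$ be an orthonormal basis of $(\ker M)^\perp$. Then

$$M=D^TKD,\qquad K:=DMD^T,$$

and $K$ is monotone. This factorization is computed once. We write $D_i$ for the $i$th column of $D$.

Let $(x,s)$ be strictly feasible and $\mu>0$. Choose a square matrix $L$ with $LL^T=DXS^{-1}D^T$, and define the scaled quantities

$$v:=\sqrt{xs/\mu},\qquad w:=v^2,\qquad u_i:=\sqrt\mu\,L^{-1}D_i/s_i,\qquad \ell_i:=\|u_i\|^2.$$

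Let $U$ be the matrix with columns $u_i$, and put $Q(r):=\sum_ir_iu_iu_i^T$ for $r\in\mathbf R^n$. Then

$$Q(w)=UV^2U^T=I.\tag{2.3}$$

The numbers $\sigma_i:=w_i\ell_i\in[0,1]$ are the *leverage scores*. Another choice of $L$ multiplies all the $u_i$ by the same orthogonal matrix. Finally, let

$$\bar K:=L^TKL,\qquad J:=I-(I+\bar K)^{-1}=\bar K(I+\bar K)^{-1}.$$

As in kernel-function methods, the search direction solves a Newton system with a modified right-hand side $r$:

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu r.\tag{2.4}$$

For LO this is the usual system, with $A\Delta x=0$ and $A^T\Delta y+\Delta s=0$. Its solution is unique by monotonicity, and is given by

$$q:=JUr,\qquad\zeta:=U^Tq,\qquad\Delta s=s\zeta,\qquad\Delta x=\mu(r-w\zeta)/s.\tag{2.5}$$

Indeed, (2.3) gives $D\Delta x=\sqrt\mu\,L(Ur-q)$, so that $(M\Delta x)_i=s_iu_i^T\bar K(Ur-q)=s_iu_i^Tq$.

A *step* consists of choosing $r$, solving (2.4), and replacing $(x,s)$ by $(x_+,s_+):=(x+\Delta x,s+\Delta s)$. Section 3 gives two rules for $r$, each with its own parameter $\gamma\in(0,1)$. The step size is included in $r$.

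**Generic primal-dual algorithm**

> Input: $\epsilon>0$; $\theta\in(0,1)$; a strictly feasible pair $(x^0,s^0)$.
>
> $(x,s):=(x^0,s^0)$; $\ \mu:=\frac12\min_ix_is_i$; $\ \Gamma:=1000\sqrt k$;
>
> while $\|v\|>\Gamma$ do (start-up loop)
>> take a step; $\ \mu:=(1+\gamma/\sqrt k)\mu$;
>
> while $x^Ts>\epsilon$ do (main loop)
>> $\mu:=(1-\theta)\mu$;
>>
>> while $\|v\|>\Gamma$ and $x^Ts>\epsilon$ do: take a step.

REMARK 2.1. As in [4], the iteration count is the total number of steps. A constant $\theta$, such as $1/2$, gives a large-update method. A choice such as $\theta=1/\sqrt n$ gives a small-update method.

## 3. The new proximity functions

We begin with some properties of the scaling. Write $\ell_{\max}:=\max_i\ell_i$.

LEMMA 3.1. *For $\xi,r,r'\in\mathbf R^n$ and $z\in\mathbf R^k$:*

(i) $\|U(w\xi)\|\le\|v\xi\|$ *and* $\|VU^Tz\|=\|z\|$;

(ii) $\|Q(w\xi)\|\le\sqrt{\ell_{\max}}\,\|v\xi\|$;

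(iii) *if $|r|\le r'$, then* $\|Q(r)\|\le\|Q(r')\|$;

(iv) $|z|_J:=(z^TJz)^{1/2}$ *is a seminorm, and* $\max\{\|Jz\|,\|J^Tz\|\}\le|z|_J\le\|z\|$.

PROOF. By (2.3), $UV$ has orthonormal rows, which gives (i). For symmetric $Y$, the Cauchy–Schwarz inequality and (2.3) give

$$\operatorname{tr}(YQ(w\xi))\le\|v\xi\|\Big(\ell_{\max}\sum_iw_i\|Yu_i\|^2\Big)^{1/2}=\sqrt{\ell_{\max}}\,\|v\xi\|\,\|Y\|,$$

which gives (ii). Part (iii) follows from $\|Q(r)\|^2=\sum_{i,j}r_ir_j(u_i^Tu_j)^2$.

For (iv), let $z':=(I+\bar K)^{-1}z$. Then $Jz=\bar Kz'$ and $z=z'+Jz$, so

$$\|Jz\|^2\le\|Jz\|^2+z'^T\bar Kz'=z^TJz\le\|z\|\,\|Jz\|.$$

Thus $J$ is monotone and $\|Jz\|\le|z|_J\le\|z\|$. The same argument with $\bar K^T$ bounds $\|J^Tz\|$. □

We define two proximity functions:

$$\delta(x,s,\mu):=\min\{\|Z\|:\ Z=Z^T,\ \ u_i^T(I-Z)u_i\le1\text{ for all }i\},\tag{3.1}$$

$$\Phi(x,s,\mu):=\sum_i\ell_i^{\,p},\qquad p:=30\log(12n).\tag{3.2}$$

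Neither depends on the choice of $L$. By (2.5), $s_+\ge0$ exactly when $q$ lies in the polyhedron $\{q:e+U^Tq\ge0\}$. The function $\delta$ measures how much the unit ball must be deformed to fit inside this polyhedron. The next lemma describes the effect of a $\mu$-update.

LEMMA 3.2. *The following hold.*

(i) $\Phi(x,s,t\mu)=t^p\Phi(x,s,\mu)$ *for $t>0$, and* $\delta(x,s,t\mu)\le\delta(x,s,\mu)$ *for* $0<t\le1$.

(ii) *If $Z$ is symmetric, $t>0$, $\alpha\ge0$, and $t\,u_i^T(I-Z)u_i\le1+\alpha$ for all $i$, then* $\delta(x,s,t\mu)\le\|Z\|+\alpha\sqrt k$.

PROOF. Replacing $\mu$ by $t\mu$ multiplies every $u_i$ by $\sqrt t$. This gives (i). For (ii), use the matrix $(Z+\alpha I)/(1+\alpha)$ in (3.1). □

We next describe the effect of a step. The lemma places no bound on $\lambda_i/w_i$, so one step may increase a small product $x_is_i$ by an arbitrarily large factor.

LEMMA 3.3. *Suppose that $\ell_{\max}\le1.01$ and $0<\rho\le0.002$. Let $r=\lambda-w\xi$, where $\lambda\ge0$ and $|\xi|\le e/2$. Suppose that $\|Q(\lambda)\|$, $\|v\xi\|$ and $\|q\|$ are at most $\rho$. Then $(x_+,s_+)$ is strictly feasible and*

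$$x_+^Ts_+/\mu\le\|v\|^2+e^Tr+|Ur|_J^2.\tag{3.3}$$

*Moreover, there is a symmetric matrix $G$ with $\|G-I\|\le5\rho$ such that the scaled vectors at $(x_+,s_+,\mu)$ can be taken to be*

$$u_i^+=G^{-1/2}u_i/(1+\zeta_i),\tag{3.4}$$

*and $W:=I-G^{-1}$ satisfies*

$$\|W-Q(r)+2Q(w\zeta)\|\le21\rho^2.\tag{3.5}$$

PROOF. We have $|\zeta_i|\le1.005\rho$ and $\|v\zeta\|=\|q\|\le\rho$. By (2.5),

$$s_+=s(e+\zeta)>0,\qquad x_+=\mu\big(\lambda+w(e-\xi-\zeta)\big)/s>0.$$

Also $\Delta x^T\Delta s/\mu=q^T(Ur-q)\le|Ur|_J^2$, which with (2.4) gives (3.3).

Substituting $D_i=s_iLu_i/\sqrt\mu$, we find $DX_+S_+^{-1}D^T=LGL^T$, where

$$G=Q\Big(\frac{w+r-w\zeta}{e+\zeta}\Big)=I+E,\qquad E:=Q\Big(\frac{r-2w\zeta}{e+\zeta}\Big).$$

The choice $L_+=LG^{1/2}$ gives (3.4).

Put $r':=\lambda+w|\xi|+2w|\zeta|$. Then $|r-2w\zeta|\le r'$, and $\|Q(r')\|\le4.015\rho$ by Lemma 3.1(ii). Lemma 3.1(iii) now gives

$$\|E\|\le4.03\rho,\qquad\|E-Q(r-2w\zeta)\|\le4.1\rho^2.$$

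Finally, $W=E-E^2G^{-1}$ and $\|E^2G^{-1}\|\le\|E\|^2/(1-\|E\|)\le16.4\rho^2$. This proves (3.5). □

Both search directions contain the term $-\eta w$, which reduces the gap, where

$$\eta:=\gamma/\|v\|,\qquad g:=\eta Uw.$$

By Lemma 3.1(i), $\|g\|\le\gamma$. The other terms keep the proximity function small.

**Rule I.** Let

$$\tau:=10^{-3},\quad\gamma:=\tau/100,\quad R:=2\tau\sqrt k,\quad\beta:=1/(4000k),\quad H:=10^5/\beta.$$

On pairs consisting of a vector in $\mathbf R^k$ and a symmetric $k\times k$ matrix, use the inner product $\langle(z,Z),(z',Z')\rangle:=2z^Tz'+\operatorname{tr}(ZZ')$ and its norm. Define $F(\lambda):=(U\lambda,Q(\lambda))$, and for a pair $d$ let

$$\phi(d):=\max\{\lambda^T(\ell-e)-\langle F(\lambda),d\rangle:\ \lambda\ge0,\ e^T\lambda\le R\}.\tag{3.6}$$

Start with $(z_0,Z_0)=(0,0)$ and write $d_j:=(Jz_j,Z_j)$. For $j=0,\dots,H-1$, let $\lambda^j$ be a maximizer in (3.6) at $d_j$ with at most one nonzero component. Define $(z_{j+1},Z_{j+1})$ by

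$$(d_{j+1}-d_j)/\beta=F(\lambda^j)-(z_{j+1}+g,\ Z_{j+1}).\tag{3.7}$$

This equation has a unique solution because $J+\beta I$ is nonsingular. Finally, put

$$\lambda:=\frac1H\sum_{j=0}^{H-1}\lambda^j,\qquad(a,Y):=\frac{d_H}{\beta H},\qquad r:=\lambda-w(\eta e+U^Ta).\tag{3.8}$$

**Rule II.** Let $\rho:=1/(200p)$ and $\gamma:=\rho/100$. Put

$$\hat z:=U\ell^p,\qquad\hat Q:=Q(\ell^{p-1}),\qquad\nu:=\big(2|\hat z|_J^2+\|\hat Q\|^2\big)^{1/2},\qquad r:=\frac\rho\nu\,\ell^p-\eta w.\tag{3.9}$$

This is well defined, since

$$\nu\ge\operatorname{tr}\hat Q/\sqrt k=\Phi/\sqrt k>0.\tag{3.10}$$

REMARK 3.4. Rule II is a kernel-function direction. We have $r_i=-v_i\psi_i'(v_i)$, where

$$\psi_i(t):=\frac{\eta t^2}2+\frac\rho{2p\nu}\Big(\frac{\sigma_i}{t^2}\Big)^p.$$

This is a kernel of the self-regular type in [11], with its barrier term weighted by the leverage score and its coefficients recomputed at each step.

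## 4. Complexity analysis

We show that a step of either rule reduces the gap and keeps its proximity function below a fixed threshold. We first analyse the recursion (3.7). Let $(\bar z,\bar Z):=H^{-1}\sum_{j=1}^H(z_j,Z_j)$.

LEMMA 4.1. *Suppose that $\delta(x,s,\mu)\le\tau$. Then $\ell_{\max}\le1.01$, and the quantities in Rule I satisfy:*

(i) $U\lambda=\bar z+g+a$ *and* $Q(\lambda)=\bar Z+Y$;

(ii) $|\bar z|_J\le0.37\tau$, $\ \|\bar Z\|\le1.01\tau$, *and* $\max\{\|a\|,\|Y\|\}\le\gamma/4$;

(iii) $u_i^T(I-\bar Z)u_i\le1+2u_i^TJ\bar z+0.13\tau/\sqrt k$ *for all* $i$.

PROOF. Part (i) is the average of (3.7).

Let $Z^*$ attain the minimum in (3.1), and put $d^*:=(0,Z^*)$. Then $(1-\tau)\ell_i\le1$, so $\ell_{\max}\le1.01$. The pair $(u_i,u_iu_i^T)$ has squared norm $2\ell_i+\ell_i^2\le4$. Hence $\|F(\lambda')\|\le2R$ for every $\lambda'$ feasible in (3.6), and $\phi$ is convex, nonnegative and $2R$-Lipschitz.

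Since $\ell_i-1\le u_i^TZ^*u_i$, we have $\phi(d_j)\le\langle F(\lambda^j),d^*-d_j\rangle$. Therefore

$$\phi(d_{j+1})\le\langle F(\lambda^j),d^*-d_{j+1}\rangle+4R\|d_{j+1}-d_j\|.\tag{4.1}$$

Define the convex function

$$\begin{aligned}f(z,Z)&:=\phi(Jz,Z)+\langle(z+g,Z),(Jz,Z)-d^*\rangle\\&=\phi(Jz,Z)+2|z|_J^2+2g^TJz+\|Z-Z^*/2\|^2-\|Z^*\|^2/4.\end{aligned}$$

Substitute $F(\lambda^j)$ from (3.7) into (4.1), and use

$$2\langle d_{j+1}-d_j,d^*-d_{j+1}\rangle=\|d_j-d^*\|^2-\|d_{j+1}-d^*\|^2-\|d_{j+1}-d_j\|^2.$$

Since $4Rt-t^2/(2\beta)\le8\beta R^2=0.008\tau^2$ for all $t$, we obtain

$$f(z_{j+1},Z_{j+1})\le\frac{\|d_j-d^*\|^2-\|d_{j+1}-d^*\|^2}{2\beta}+0.008\tau^2.$$

Average over $j$ and use the convexity of $f$. Lemma 3.1(iv) gives $g^TJ\bar z\ge-\gamma|\bar z|_J$, so

$$\begin{aligned}\phi(J\bar z,\bar Z)+2\Big(|\bar z|_J-\frac\gamma2\Big)^2&+\Big\|\bar Z-\frac{Z^*}2\Big\|^2+\frac{\|d_H-d^*\|^2}{2\beta H}\\&\le\frac{\tau^2}4+\frac{\gamma^2}2+\frac{\tau^2}{2\beta H}+0.008\tau^2\le0.26\tau^2.\end{aligned}$$

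All four terms on the left are nonnegative. The second and third give the bounds on $\bar z$ and $\bar Z$. The fourth gives $\|d_H\|\le230\tau$, and hence $\|(a,Y)\|\le0.0023\tau\le\gamma/4$. This proves (ii). Taking $R$ times the $i$th unit vector in (3.6), the first term gives

$$\ell_i-1-2u_i^TJ\bar z-u_i^T\bar Zu_i\le0.26\tau^2/R,$$

which is (iii). □

THEOREM 4.2. *Suppose that $\delta(x,s,\mu)\le\tau$ and $\|v\|\ge\Gamma$. Then a step of Rule I gives a strictly feasible pair with $\delta(x_+,s_+,(1+\gamma/\sqrt k)\mu)\le\tau$ and*

$$x_+^Ts_+\le\Big(1-\frac\gamma{2\|v\|}\Big)x^Ts.\tag{4.2}$$

PROOF. Put $\xi:=\eta e+U^Ta$. By Lemma 4.1(i) and (2.3), $Ur=U\lambda-g-a=\bar z$. Thus $q=J\bar z$. Lemmas 3.1 and 4.1 give

$$\|q\|\le0.37\tau,\qquad\|v\xi\|\le1.25\gamma,\qquad|\xi|\le2\gamma e,\qquad\|Q(\lambda)\|\le1.02\tau.$$

So Lemma 3.3 applies with $\rho=1.1\tau$, and the new pair is strictly feasible.

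We have $e^T\lambda\le R=200\gamma\sqrt k$ and $|a^TUw|\le\gamma\|v\|/4$. Hence

$$e^Tr+|Ur|_J^2\le201\gamma\sqrt k-\tfrac34\gamma\|v\|\le-\tfrac12\gamma\|v\|.$$

Since $x^Ts=\mu\|v\|^2$, (4.2) follows from (3.3).

Next, $Q(r)=\bar Z+Y-Q(w\xi)$. By (3.5) and Lemma 3.1(ii),

$$\|\bar Z-W\|\le\|Y\|+1.005\big(\|v\xi\|+2\|q\|\big)+21\rho^2\le0.79\tau.$$

Put $Z_+:=G^{1/2}(\bar Z-W)G^{1/2}$. Then $\|Z_+\|\le(1+5\rho)\,0.79\tau\le0.8\tau$, and

$$I-Z_+=G^{1/2}(I-\bar Z)G^{1/2}.$$

By (3.4) and Lemma 4.1(iii),

$$(u_i^+)^T(I-Z_+)u_i^+=\frac{u_i^T(I-\bar Z)u_i}{(1+\zeta_i)^2}\le\frac{1+2\zeta_i+0.13\tau/\sqrt k}{(1+\zeta_i)^2}\le1+\frac{0.14\tau}{\sqrt k}.$$

Apply Lemma 3.2(ii) with $t=1+\gamma/\sqrt k$ and $\alpha=0.16\tau/\sqrt k$. It gives $\delta(x_+,s_+,t\mu)\le0.96\tau$. □

THEOREM 4.3. *Suppose that $\Phi:=\Phi(x,s,\mu)\le1$ and $\|v\|\ge\Gamma$. Then a step of Rule II gives a strictly feasible pair that satisfies* (4.2) *and* $\Phi(x_+,s_+,(1+\gamma/\sqrt k)\mu)\le1$.

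PROOF. Here $\ell_{\max}\le1$ and $\rho\le10^{-4}$. Put $\alpha_1:=\sqrt2|\hat z|_J$ and $\alpha_2:=\|\hat Q\|$, so that $\alpha_1^2+\alpha_2^2=\nu^2$. Since $Ur=\rho\hat z/\nu-g$,

$$\|q\|\le|Ur|_J\le\frac{\rho\alpha_1}{\sqrt2\,\nu}+\gamma\le0.72\rho.\tag{4.3}$$

Take $\lambda=\rho\ell^p/\nu$ and $\xi=\eta e$. Lemma 3.1(iii) gives $\|Q(\lambda)\|\le\rho$, so Lemma 3.3 applies. By (3.10), $e^T\lambda\le\rho\sqrt k=100\gamma\sqrt k$. Thus (4.2) follows from (3.3) as before. By (3.5) and (4.3), $\|W\|\le2.5\rho$.

Indices with $u_i=0$ contribute nothing to $\Phi$ before or after the step, and we omit them. Put

$$\omega_i:=u_i^TWu_i/\ell_i,\qquad\kappa_i:=-\omega_i-2\zeta_i+2\zeta_i^2.$$

By (3.4),

$$\ell_i^+/\ell_i=(1-\omega_i)/(1+\zeta_i)^2\le\exp(\kappa_i),\qquad|\kappa_i|\le4\rho.$$

If $\Phi<1/2$, the new value of $\Phi$, including the change in $\mu$, is at most $\frac12\exp(4p\rho+p\gamma)<1$. So assume that $\Phi\ge1/2$.

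We first bound the second-order terms. We have

$$\sum_i\ell_i^p\omega_i^2\le\operatorname{tr}(W\hat QW)\le6.25\nu\rho^2,\qquad\sum_i\ell_i^p\zeta_i^2\le q^T\hat Qq\le0.52\nu\rho^2.$$

Also $\kappa_i^2\le2\omega_i^2+8.1\zeta_i^2$, and $\exp(t)\le1+t+t^2$ for $|t|\le1$. Therefore

$$\Phi(x_+,s_+,\mu)\le\Phi-p\big(2\hat z^Tq+\operatorname{tr}(\hat QW)\big)+18p^2\nu\rho^2.\tag{4.4}$$

For the first-order term, split $\hat Q-Q(\ell^p)=Q(\ell^{p-1}(e-\ell))$ according to whether $\ell_i\ge0.95$. Lemma 3.1(iii) gives

$$\|\hat Q-Q(\ell^p)\|\le0.05\alpha_2+n\exp(-p/20)\le0.1\nu,$$

because $n\exp(-p/20)\le1/(40\sqrt n)$ and $\nu\ge1/(2\sqrt k)$. By Lemma 3.1 and (3.5),

$$2\hat z^Tq\ge\frac{\rho\alpha_1^2}\nu-\sqrt2\gamma\alpha_1,\qquad\operatorname{tr}(\hat QW)\ge\frac{\rho\alpha_2^2}\nu-\alpha_2\big(0.1\rho+\gamma+2\|q\|+21\rho^2\big).$$

Add these inequalities, and use the middle bound in (4.3) and $2\alpha_1\alpha_2\le\nu^2$. This gives

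$$2\hat z^Tq+\operatorname{tr}(\hat QW)\ge\rho\nu\Big(1-\frac1{\sqrt2}-0.1-\frac{3+\sqrt2}{100}-21\rho\Big)\ge0.14\rho\nu.$$

Since $18p\rho=0.09$, (4.4) and (3.10) yield

$$\Phi(x_+,s_+,\mu)\le\Phi-0.05p\rho\nu\le\Phi\exp(-5p\gamma/\sqrt k).$$

The change in $\mu$ multiplies this by at most $\exp(p\gamma/\sqrt k)$, so the new value is at most $1$. □

THEOREM 4.4. *Let $M$ be monotone of rank $k\ge1$, and let $(x^0,s^0)$ be strictly feasible for* (2.2). *Let $0<\theta<1$ and $0<\epsilon\le(x^0)^Ts^0$, and put $\chi:=(x^0)^Ts^0/\min_ix_i^0s_i^0$. With either rule, the algorithm returns a strictly feasible pair with $x^Ts\le\epsilon$ after at most*

$$\Big\lceil\frac{2\sqrt k}\gamma\log\chi\Big\rceil+\Big\lceil\frac{2000\sqrt k}{\gamma\sqrt{1-\theta}}\log\frac{(x^0)^Ts^0}\epsilon\Big\rceil$$

*iterations, where:*

(i) $1/\gamma=10^5$ *for Rule I;*

(ii) $1/\gamma=6\cdot10^5\log(12n)$ *for Rule II.*

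*Once $D$ and $K$ are known, each iteration costs $\mathcal O(nk^2)$ operations.*

PROOF. Initially $w_i\ge2$, so $\ell_i=\sigma_i/w_i\le1/2$. Hence $\delta=0$ and $\Phi\le n2^{-p}\le1$. Steps are taken only when $\|v\|>\Gamma$. By Theorems 4.2 and 4.3 and Lemma 3.2(i), the condition $\delta\le\tau$ for Rule I, or $\Phi\le1$ for Rule II, therefore holds throughout. In particular, every step is strictly feasible and satisfies (4.2).

Initially $\|v\|^2=2\chi$. In the start-up loop the gap decreases and $\mu$ increases, so after $j$ steps

$$\|v\|^2\le2\chi\exp\big(-j\gamma/(2\sqrt k)\big).$$

Since $\Gamma^2>2$, the first term of the bound covers this loop.

Every pass of the main loop begins with $\|v\|\le\Gamma$. Hence $\|v\|\le\Gamma/\sqrt{1-\theta}$ at each of its steps. By (4.2), each such step multiplies the gap by at most $\exp(-\gamma\sqrt{1-\theta}/(2\Gamma))$. This gives the second term. Only finitely many $\mu$-updates occur between steps, because each divides $\|v\|^2$ by $1-\theta$.

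Computing $L$, $U$, $\ell$, $J$, (2.5) and (3.9) costs $\mathcal O(nk^2)$ operations. For Rule I we also invert $J+\beta I$ once and store the $n$ numbers $u_i^TZ_ju_i$. We have $Z_{j+1}=(Z_j+\beta Q(\lambda^j))/(1+\beta)$, and $\lambda^j$ has at most one nonzero component. So one pass of (3.6) and (3.7) costs $\mathcal O(nk)$ operations, and there are $H=\mathcal O(k)$ passes. □

We now specialize to the setting of [4]. There $\mu^0=1$, and $v^0:=\sqrt{x^0s^0}$ satisfies

$$\sum_i\psi(v_i^0)\le\tau_0=\mathcal O(n),\qquad\psi(t):=\frac{t^2-1}2+\frac{\exp\big(p_0(\exp(q_0(t^{-1}-1))-1)\big)-1}{p_0q_0},\tag{4.5}$$

for some $p_0,q_0\ge1$.

COROLLARY 4.5. *Let a strictly feasible point of* (1.1) *and* (1.2) *satisfying* (4.5) *be given. Let $k\ge1$ be defined by* (1.3) *for any basis, let $0<\epsilon\le1$, and let $\theta$ be bounded away from $1$. The number of iterations needed to obtain a feasible pair with duality gap at most $\epsilon$ is:*

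(i) $\mathcal O(\sqrt k\log(n/\epsilon))$ *with Rule I;*

(ii) $\mathcal O(\sqrt k\log n\log(n/\epsilon))$ *with Rule II.*

*This covers both large-update and small-update methods.*

PROOF. Applying $\exp(t)-1\ge t$ twice gives $\psi(t)\ge t^2/2+1/t-3/2$. Thus

$$\frac{\|v^0\|^2}2+\sum_i\frac1{v_i^0}\le\tau_0+\frac{3n}2=\mathcal O(n).$$

It follows that $(x^0)^Ts^0=\mathcal O(n)$ and $\chi=\mathcal O(n^3)$. If the initial gap exceeds $\epsilon$, apply Theorem 4.4 to (2.1). □

REMARK 4.6. The choice of basis affects $k$ by at most a factor of two. If $B'$ is another basis, the columns in $B'\setminus B$ are independent columns of $A_N$. Hence $|B\setminus B'|=|B'\setminus B|\le\operatorname{rank}(A_N)$. Since $N'\subseteq N\cup(B\setminus B')$, we get $\operatorname{rank}(A_{N'})\le2\operatorname{rank}(A_N)$.

## 5. Concluding remarks

Under the starting assumptions of [4], we have replaced its factors $\sqrt n\log n$ and $\sqrt n$ by $\sqrt k$, where $k$ is twice the rank of a simplex tableau. Theorem 4.4 gives the corresponding bound for every monotone LCP of rank $k$ and every strictly feasible starting point.

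Our constants are large and have not been optimized, and we make no claim about practical performance. Rule I builds its right-hand side from $\mathcal O(k)$ successive matrix-vector products. Rule II needs only a fixed number of matrix products and factorizations per iteration, but loses a factor $\log n$. It would be interesting to obtain the bound of Rule I with a direction as explicit as that of Rule II.
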